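# Alternating Minimization Can Beat Every Stationary Point: Learning Sparse Signals against a Resting Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternating minimization (AM) trains a network by minimizing the objective exactly in one weight at a time. On a non-smooth objective it may stall at a point that is not stationary. We prove that this stalling can reduce the number of training samples exponentially. The model is a ReLU network with a factored first layer and no hidden bias, trained with cross entropy and a quadratic penalty. A fixed number of the $D$ input features carry signal, and one "resting" class has none. For two classes, noise-free signal features, a small weight penalty and a suitable start with zero first layer, AM never uses a Gaussian irrelevant feature. All its limit points then classify accurately from $O(\log D)$ samples. For any fixed number of classes, Gaussian noise on every feature and enough resting samples, the first pass of AM from an explicit start stays in a small $\ell_1$ ball. That pass learns single-peak signals of height of order $\log^2 D$ from $O(\log^2 D)$ samples. In these two problems, every stationary point of the same objective needs $\Omega(D)$ and $\Omega(D/\log^8 D)$ samples respectively.

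**Keywords:** neural networks, low rank weights, alternating minimization, non-smooth optimization, implicit regularization, sample complexity.

**AMS subject classifications:** 65K10, 68Q32, 68T07, 90C26.

## 1 Introduction

Many classification problems have far more features than samples. Brain wave data are an example: a short recording gives thousands of spectral features, and the useful information may sit in a few peaks. For such data, Sheen [12] proposed a ReLU network with a low rank first layer and trained it by exact cyclic coordinate minimization, called AM. That paper states that limit points of AM, under a nearest-local-minimum rule, are stationary. It also reports better four-class test accuracy than a standard network trained by stochastic gradient descent (SGD). The two experiments differ in architecture and initialization as well as in optimizer. They leave open whether AM itself can have a statistical advantage.

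There is a reason to doubt it. With a quadratic penalty, the first layer of every stationary point lies in the span of the training inputs. Predictors confined to this span are poor at learning sparse targets [7, 9, 14]. A method that converges to stationary points inherits that limitation.

We show that AM can avoid the limitation, precisely because it need not approach stationarity. The cause is the kink of the ReLU, combined with a resting class that carries no signal. Our main contributions are as follows.

1) *Exact feature selection for all time.* Take two classes of equal size, signal features that vanish at rest, and other features that are comparably large in both classes. With a small weight penalty and a suitable start, AM keeps every irrelevant weight exactly zero. For Gaussian or fair Boolean irrelevant features it learns from $O(\log D)$ samples (Theorem 2.1, Corollary 2.1). This also gives a counterexample to the stationarity theorem of [12]. Exact selection extends to arbitrary multi-class labels, given a much larger resting class, a start supported on the signal features, and block updates of the output layer (Proposition 2.1).

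2) *An implicit $\ell_1$ bound under Gaussian noise.* Exact zeros are not needed for the first pass. With enough resting samples and an explicit start, that pass stays in a small $\ell_1$ ball, however small the penalty (Theorem 2.2). It learns a multi-class problem with single peaks of height of order $\log^2D$ from $O(\log^2D)$ samples (Theorem 2.3).

3) *An exponential separation.* With independent Gaussian irrelevant features, every stationary point needs a number of samples that is linear in $D$, up to logarithms, in both problems. So does SGD with a first layer of fixed width started at zero or from a Gaussian, at any stopping time (Section 3).

It is classical that coordinate descent can stall on non-separable non-smooth functions; see [13]. Stalling on a sharp ridge is also known for line search gradient methods [2] and evolution strategies [3], and is regarded there as a failure. The theory of AM for networks studies piecewise convexity [11], parameter recovery [6], and convergence to critical points or global minima of lifted objectives [1, 15].

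Known routes to sparse solutions include multiplicative updates [8], an $\ell_1$ penalty [9], a sparse input layer [14], and greedy choice of coordinates [5]. The one-pass coordinate descent of [10] uses an explicit threshold. The AM studied here has none of these devices. We know of no earlier result in which stalling gives an exponential gain over all stationary points. Our lower bound adapts the span argument of [7, 14]. The new part is the analysis of AM.

Section 2 treats the binary model, the multi-class model, and Gaussian noise, in that order. Section 3 compares AM with stationary points and gradient descent. Section 4 discusses the limits of the results.

## 2 Neural Network and Alternating Minimization

Let $\phi(u)=\max(u,0)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries. The network of [12] maps $x\in\mathbb R^D$ to logits for the classes $0,\dots,C-1$:

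$$z(x)=b+W\phi(RPx),\qquad P\in\mathbb R^{J\times D},\quad R\in\mathbb R^{H\times J},\quad W\in\mathbb R^{C\times H}. \tag{2.1}$$

The objective on samples $(x_m,y_m)$ is

$$E=\sum_m\Big(\log\sum_c e^{z_c(x_m)}-z_{y_m}(x_m)\Big)+\frac{\lambda_0}{2}|b|^2+\frac\lambda2|(W,R,P)|^2,\qquad \lambda_0,\lambda>0. \tag{2.2}$$

By homogeneity, multiplying the inputs by $\omega$ is equivalent to multiplying $\lambda$ by $\omega^{-2/3}$. Our two penalties therefore amount to the single penalty of [12] and a choice of input units.

AM visits the variables in a fixed cyclic order. It replaces each by a global minimizer of $E$ in that variable, taking the smallest in case of a tie. Class $0$ is the *resting* class, and the other samples are *active*. The signal features form a set $S$ of size $s$, which AM does not know.

We call a point *stationary* if $0$ belongs to the Clarke subdifferential of $E$. This includes all local and global minima. At a stationary point,

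$$\text{every row of }P\text{ lies in }\operatorname{span}\{x_m\}. \tag{2.3}$$

Indeed, suppose $Vx_m=0$ for all $m$. Moving $P$ along $V$ changes only the penalty, so the Clarke derivatives in the directions $\pm V$ are $\pm\lambda\langle P,V\rangle$. Both must be nonnegative, so $\langle P,V\rangle=0$.

### 2.1 Binary Classification Model

For two classes and $J=1$, the output weights of the two classes are updated in pairs and are opposite after each update [12, Proposition 2.2]. We can therefore work with the difference of the logits,

$$z(x)=b+F(p\cdot x),\qquad F(u)=\sum_{i=1}^Hc_i\,\phi(r_iu).$$

Class $1$ is predicted when $z>0$. Let each class have $M$ samples, and let $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_1$ be the two class averages. Put $\ell(z)=\log(1+e^{-z})$ and $q(z)=1/(1+e^{-z})$. After constant rescalings of the variables, which commute with AM, the objective is

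$$\frac EM=\langle\ell(-z)\rangle_0+\langle\ell(z)\rangle_1+\frac\beta2b^2+\frac\alpha2|(c,r,p)|^2,\qquad \alpha,\beta>0. \tag{2.4}$$

We make two assumptions on the training set, with a fixed $\gamma\in(0,1)$.

**(A1)** The features in $S$ vanish on class $0$. On each sample of class $1$, at least one of them is nonzero, and every nonzero one has absolute value at least $1$.

**(A2)** For every $k\notin S$ and both signs, $\langle\phi(\pm x_k)\rangle_0\ge\gamma\,\langle\phi(\pm x_k)^2\rangle_1^{1/2}$.

Signal values may have either sign, so the classes need not be linearly separable in the features of $S$. Disjunctions of $s$ Boolean variables, the standard example of [7, 8], satisfy (A1).

### 2.2 AM and Exact Feature Selection

If $p$ is supported on $S$, every resting sample sits at the kink of every neuron. Any use of an irrelevant feature then has a first order cost, like that of an $\ell_1$ penalty. The next lemma shows that this cost outweighs the benefit along the entire coordinate line.

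**Lemma 2.1.** *Assume (A1) and (A2). Suppose that $p$ is supported on $S$, that $c\ge0$, and that*

$$\langle q(-z)^2\rangle_1\le\gamma^2q(b)^2. \tag{2.5}$$

*Then for each $k\notin S$, the unique minimizer of $E$ in $p_k$ is $0$. The minimizer in each $c_i$ is nonnegative.*

*Proof:* Since $c\ge0$, the function $F$ is nonnegative, positively homogeneous and subadditive. Set $p_k=t$. By convexity of $\ell$, the loss of a resting sample rises by at least $q(b)F(tx_k)$. By subadditivity, the logit of an active sample rises by at most $F(tx_k)$, so its loss falls by at most $q(-z)F(tx_k)$. Now

$$F(tx_k)=F(t)\phi(x_k)+F(-t)\phi(-x_k).$$

The Cauchy–Schwarz inequality, (2.5) and (A2) give

$$\langle q(-z)\phi(\pm x_k)\rangle_1\le q(b)\langle\phi(\pm x_k)\rangle_0 .$$

Hence $E/M$ rises by at least $\alpha t^2/2$.

The resting losses do not depend on $c_i$, and the active losses are non-increasing in $c_i$. A negative value of $c_i$ is therefore worse than zero. □

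**Theorem 2.1.** *Assume (A1) and (A2). Start AM with $p=0$, $b\ge\log(1/\gamma)$, $c\ge0$ and $F(\pm1)>0$, and cycle through the entries of $p,r,b,c$ in this order. There is a constant $K$, depending only on $\beta$, $\gamma$ and the initial $(b,c,r)$, such that the following hold whenever $\Delta:=Ks\alpha^{1/3}\le1$.*

*(a) Every iterate has $p_k=0$ for all $k\notin S$.*

*(b) From the first update of $b$ on, every iterate has $b<0$ and misclassifies at most a fraction $\Delta$ of class $1$. The same holds at every limit point.*

*(c) If the span of the inputs contains no nonzero vector supported on $S$, then no limit point is stationary.*

For example, $c=(1,1)$ and $r=(1,-1)$ are admissible. Limit points exist because $E$ is coercive and never increases.

*Proof:* While $p$ is supported on $S$, we have $E/M=B(b)+U$, where

$$B(b)=\ell(-b)+\frac\beta2b^2,\qquad U=\langle\ell(z)\rangle_1+\frac\alpha2|(c,r,p)|^2 .$$

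The function $B$ is $\beta$-strongly convex, and its minimizer $b_*$ is negative. We take $K\ge1$, so that $\alpha\le1$.

*Step 1: the first pass.* Let $b^0$ be the initial bias. Until $b$ is updated we have $z\ge b^0$, and so $q(-z)\le e^{-b^0}q(b^0)\le\gamma q(b^0)$. Lemma 2.1 keeps $p$ supported on $S$.

Let $a=\min(F(1),F(-1))$ at the start. Then $\ell(b^0+F(u))\le e^{-a|u|}$. The update of $p_k$, for $k\in S$, affects only samples with $|x_{mk}|\ge1$. For such a sample and any $u$,

$$\frac1{2\tau}\int_{-\tau}^{\tau}e^{-a|u+tx_{mk}|}\,dt\le\frac1{a\tau}.$$

A global minimizer does at least as well as the average over $t\in[-\tau,\tau]$. Take $\tau=\alpha^{-1/3}$. Just after the update,

$$\frac1M\sum_{m:\,x_{mk}\ne0}\ell(z(x_m))+\frac\alpha2p_k^2\le\Big(\frac1a+\frac16\Big)\alpha^{1/3}.$$

The loss of an active sample stays fixed for the rest of the pass once its last nonzero feature in $S$ has been visited. Summing over $k\in S$ gives $U\le K_1s\alpha^{1/3}$ at the end of the pass, where $K_1$ depends only on the initial $(c,r)$. The updates of $r$ do not increase $U$.

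*Step 2: the first bias update.* For $d\ge0$ we have $\ell(z-d)\le e^d\ell(z)$. Comparison with the candidate $b_*$ shows that, after this update,

$$E/M\le B(b_*)+\Delta_0,\qquad \Delta_0:=e^{b^0-b_*}K_1s\alpha^{1/3}. \tag{2.6}$$

Choose $K$ so large that

$$\Delta_0\le\Delta\cdot\min\{1/2,\ \beta b_*^2/8,\ \gamma^2q(3b_*/2)^2\}.$$

*Step 3: all later updates.* Descent preserves (2.6). Suppose that $p$ is supported on $S$ and $c\ge0$. Then (2.6) gives $U\le\Delta_0$ and $\beta(b-b_*)^2/2\le\Delta_0$, so $3b_*/2\le b\le b_*/2$. Since $q(-z)^2\le q(-z)\le\ell(z)$, condition (2.5) holds. By Lemma 2.1, the next update preserves both the support of $p$ and $c\ge0$. Induction proves (a).

A misclassified active sample has loss at least $\log2$, whereas $\langle\ell(z)\rangle_1\le\Delta/2$. This bound and $b\le b_*/2$ pass to limit points, which proves (b). They also exclude $p=0$ at a limit point, so (c) follows from (a) and (2.3). □

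**Corollary 2.1.** *Draw $M$ independent samples from each class. Suppose (A1) holds almost surely, and each feature outside $S$ is standard Gaussian in both classes or uniform on $\{0,1\}$ in both classes. Let $\epsilon,\delta\in(0,1/2)$. Run AM as in Theorem 2.1 with $\gamma=1/2$ and $\Delta\le\epsilon/2$. There is an absolute constant $K'$ such that, if*

$$M\ge K'\Big(\log\frac D\delta+\frac{s\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\Big),$$

*then the following holds with probability at least $1-2\delta$. All iterates from the first bias update on, and all limit points, have test error zero on class $0$ and at most $\epsilon$ on class $1$.*

*Proof:* The ratio $\mathbb E\phi(x)/(\mathbb E\phi(x)^2)^{1/2}$ is $\pi^{-1/2}$ for a Gaussian and $2^{-1/2}$ for a fair bit. Both exceed $1/2$. The other sign is symmetric for a Gaussian and trivial for a bit. Bernstein's inequality and a union bound give (A2) with probability $1-\delta$.

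A resting test sample has $z=b<0$. The error set in class $1$ is an intersection of two half-spaces in $\mathbb R^S$, and such sets form a class of VC dimension $O(s)$. We use the following bound [4, Theorem A3.1]. For a class of VC dimension $V$ and a sample of size at least a constant times $(V\log(1/\epsilon)+\log(1/\delta))/\epsilon$, with probability $1-\delta$ every set of probability above $\epsilon$ contains more than a fraction $\epsilon/2$ of the sample. Theorem 2.1(b) completes the proof. □

**Remark 2.1.** Theorem 2.1 of [12] asserts that AM has stationary limit points when the updates of $r$ and $p$ descend to the nearest local minimum. This is false as stated. Take the centered data $\pm(0,1,1)$ for class $0$ and $\pm(1,1,-1)$ for class $1$. They satisfy (A1), (A2) and the condition in (c), with $S=\{1\}$ and $\gamma=1/2$.

Choose the input units so that $\Delta\le1$. Start Algorithm 1 of [12] at the point reached in Step 2, split symmetrically between the two logits. Its objective equals $E$ there and is at least $E$ elsewhere, so (2.6) persists. Its output weights stay nonnegative for class $1$ and nonpositive for class $0$, as in Lemma 2.1. A coordinate at its unique global minimum does not move. Step 3 therefore applies, and no limit point is stationary. The proof in [12] passes from stationarity in each coordinate to joint stationarity, and that step fails at a kink.

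### 2.3 Multi-class Classification Model

We return to (2.1), with $n_0$ resting samples and $N$ active samples. If the resting class is large, exact selection needs no assumption on the active labels. As with the paired updates of the binary model, we update the outputs of all classes together. One cycle minimizes over the vector $b$, then over each column $w_i$ of $W$, and then over each entry of $P$ and $R$.

**Proposition 2.1.** *Let $x_S=0$ on resting samples and $|x_S|\le1$ on active samples. Take $\lambda_0=n_0$ and $\lambda=\alpha N$. Start from any $(b,W,R)$ and any $P$ whose columns outside $S$ vanish. There is a constant $K$, depending only on $C$, $\alpha$ and the initial $|(W,R,P)|$, with the following property. If $n_0\ge KN$ and*

$$\sum_{m\text{ resting}}\phi(\pm x_{mk})\ge K\sum_{m\text{ active}}|x_{mk}|\qquad\text{for all }k\notin S\text{ and both signs}, \tag{2.7}$$

*then these columns stay zero forever. The run is identical to the run with the features outside $S$ deleted.*

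*Proof:* We argue by induction, assuming that these columns have been zero so far. Let $B(b)$ be the resting loss plus the bias penalty. Its minimizer has entries in $[-1,1]$. Comparison with this minimizer gives $E\le\min B+K_1N$ after the first bias update. Hence $\alpha|(W,R,P)|^2/2\le K_1$ from then on, where $K_1$ has the stated dependence.

Let $\pi$ and $\pi^m$ be the softmax vectors of $b$ and $z(x_m)$. Each bias update ends with

$$n_0(b+\pi-e_0)=\sum_{m\text{ active}}(e_{y_m}-\pi^m).$$

Thus $\|b\|_\infty\le2$. The differences $b_c-b_{c'}$ and $\pi_c-\pi_{c'}$ have the same sign, so also $|\pi_c-\pi_{c'}|\le2N/n_0$ for $c,c'\ge1$. All logits are bounded, and so all class probabilities are at least some $\rho>0$ with the same dependence as $K_1$.

The update of $w_i$ ends with

$$\lambda w_i=\sum_{m\text{ active}}(e_{y_m}-\pi^m)\,\phi((RPx_m)_i).$$

It follows that $\sum_cw_{ci}=0$ and $-w_{0i}\ge\rho\|w_i\|_\infty$. Take $K=8/\rho^2$. Then

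$$(\pi-e_0)\cdot w_i=\sum_{c\ge1}\pi_c(w_{ci}-w_{0i})\ge-C\pi_1w_{0i}-\frac{4CN}{n_0}\|w_i\|_\infty\ge\rho^2\|w_i\|_\infty .$$

Now set $p_{jk}=t$ for some $k\notin S$. Cross entropy is convex in the logits and $2$-Lipschitz in their sup norm. So $E$ rises by at least

$$\sum_i\|w_i\|_\infty\Big(\rho^2\sum_{m\text{ resting}}\phi(tr_{ij}x_{mk})-2\sum_{m\text{ active}}|tr_{ij}x_{mk}|\Big)+\frac\lambda2t^2 .$$

By (2.7), this is positive for $t\ne0$. □

For standard Gaussian irrelevant features, (2.7) holds with probability $1-\delta$ once $n_0$ is a sufficiently large multiple of $K(N+\log(D/\delta))$. The constant $K$ can be very large, but it does not depend on $D$.

### 2.4 Analysis under Gaussian Noise

When every feature is noisy, resting samples leave the kink and irrelevant weights do move. However, each resting sample still has a slope bounded away from zero, so the gradient of the resting loss in the projected inputs has norm of order $\sqrt{n_0}$. We show that a step of length $t$ then lowers $E$, on average, by at least about $t\sqrt{n_0}$, up to a logarithm. The total decrease available is only of order $N$. This bounds the sum of the step lengths.

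We use the dimensions $J=C-1$ and $H=2J$ of [12]. Start with $P=0$, $b=0$, and $R$ equal to $I$ stacked on $-I$. Choose $W$ so that

$$z_0=0,\qquad z_j=\phi(u_j)+\phi(-u_j)=|u_j|,\qquad u=Px. \tag{2.8}$$

The *first pass* runs through $k=1,\dots,D$ and, for each $k$, updates $p_{1k},\dots,p_{Jk}$ in turn. The data are

$$x_m=v_m+g_m,$$

where the $g_m$ are independent $\mathcal N(0,I_D)$ vectors and $v_m=0$ for resting samples. For $\delta\in(0,1/4)$, put

$$\Gamma=N\log C,\qquad L=\log(6CND/\delta).$$

The main tool is a change of measure. Write $\xi_+$ for the entrywise positive part of a vector $\xi$.

**Lemma 2.2.** *Let $\xi\sim\mathcal N(0,I_\nu)$, with $\nu\ge100L$ and $L\ge1$. Put $\eta=(\nu L)^{-1/2}$ and $T\xi=\xi-\eta\xi_+$. There is a set $\mathcal A$ of probability at least $1-3e^{-L}$, on which $\|\xi_+\|_1\ge\nu/4$, such that every measurable $G\ge0$ satisfies*

$$\mathbb E[G(T\xi)1_{\mathcal A}(\xi)]\le e^4\,\mathbb E\,G(\xi).$$

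*Proof:* Let $\kappa$ be the number of positive entries of $\xi$. Define $\mathcal A$ by

$$\|\xi_+\|_1\ge\nu/4,\qquad|\xi|^2\le2\nu,\qquad\kappa-|\xi_+|^2\le2\sqrt{\nu L}.$$

The first two conditions fail with probability at most $e^{-\nu/100}$ each, by Gaussian and chi-square concentration. The third quantity is a sum of independent terms of mean $0$ and variance $1$, each at most $1$. By Bernstein's inequality, the third condition fails with probability at most $e^{-L}$.

The map $T$ is a piecewise linear bijection with Jacobian $(1-\eta)^\kappa$. If $\psi$ is the Gaussian density, then on $\mathcal A$,

$$\log\frac{\psi(\xi)}{\psi(T\xi)(1-\eta)^\kappa}\le\eta(\kappa-|\xi_+|^2)+\eta^2\Big(\kappa+\frac{|\xi_+|^2}2\Big)\le2+2\eta^2\nu\le4 .$$

A change of variables gives the claim. □

**Theorem 2.2.** *Let the active samples have arbitrary labels and arbitrary fixed signals $v_m$ supported on $S$. There is an absolute constant $K$ such that, if $n_0\ge KC^4\Gamma^2L$, then for any $\lambda>0$ the first pass ends with*

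$$\|P\|_1\le\frac{KC^2\Gamma}{\delta}\sqrt{\frac L{n_0}}+\frac{32\,sC\Gamma}{n_0} \tag{2.9}$$

*with probability at least $1-2\delta$. If $C=2$, the last term can be dropped, and the signals need not be sparse.*

*Proof:* With the convention $u_0=0$, the loss of a sample of class $y$ is

$$f_y(u)=\log\Big(1+\sum_{j=1}^Je^{|u_j|}\Big)-|u_y|.$$

*Step 1: the available decrease.* We have $f_y(0)=\log C$. Jensen's inequality gives $f_0(u)\ge\log C+\|u\|_1/C$. Hence, throughout the pass and for any values of the data,

$$\frac1C\sum_{m\text{ resting}}\|u_m\|_1+\sum_{m\text{ active}}f_{y_m}(u_m)+(E_{\rm start}-E)\le\Gamma. \tag{2.10}$$

All three terms are nonnegative.

Fix $k$. In the rest of this proof, $g=(g_m)$ denotes the $k$th noise column, with one scalar per sample. Call it *regular* if

$$\sum_{m\text{ resting}}|g_m|\ge n_0/16,\qquad\sum_mg_m^2\le4n_0 .$$

Processing column $k$ adds $g_mp_{\cdot k}$ to each resting $u_m$. Apply (2.10) before and after. For a regular column, at every stage of its processing,

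$$\|p_{\cdot k}\|_1\le32C\Gamma/n_0. \tag{2.11}$$

*Step 2: separating the rows.* Let $k\notin S$, and condition on all earlier columns. They determine the vectors $u_m$ just before column $k$, and $g$ is independent of them. Let $G(g)\ge0$ be the decrease of $E$ during the $J$ updates of column $k$. For a row $j$, define

$$\Psi(t,g)=\sum_m\big[f_{y_m}(u_m+tg_me_j)-f_{y_m}(u_m)\big]+\frac\lambda2t^2 .$$

This would be the change of $E$ on setting $p_{jk}=t$ if rows $1,\dots,j-1$ of the column had not moved. As a function of $(|u_1|,\dots,|u_J|)$, each loss has mixed second derivatives of absolute value at most $1/4$. So for regular $g$, (2.11) shows that the true change differs from $\Psi(t,g)$ by at most

$$\frac14\,|t|\cdot\frac{32C\Gamma}{n_0}\cdot\sum_mg_m^2\le32C\Gamma|t|. \tag{2.12}$$

*Step 3: a long step forces a large decrease on a nearby column.* For large $K$ we have $C\Gamma\le n_0/2$ and $N\le n_0$, and $\nu:=\lceil n_0/2\rceil\ge100L$. By (2.10), at least $\nu$ resting samples have $\|u_m\|_1\le1$. Let $I$ consist of the first $\nu$ of them. For $m\in I$, the slope of $f_0$ in $|u_j|$ is at least $1/(3C)$, whatever the value of $u_j$.

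Fix a sign $\sigma$, and put $\xi_m=\sigma\operatorname{sgn}(u_{mj})g_m$ for $m\in I$, with $\operatorname{sgn}0=1$. Then $\xi$ is standard Gaussian. Let $\tilde g$ be the column obtained by replacing $\xi$ with $T\xi$ and keeping the other entries. If $t$ has sign $\sigma$ and $\xi_m>0$, then

$$|u_{mj}+tg_m|=|u_{mj}|+|t|\xi_m,\qquad|u_{mj}+t\tilde g_m|=|u_{mj}|+(1-\eta)|t|\xi_m .$$

Consequently,

$$\Psi(t,\tilde g)\le\Psi(t,g)-\frac{\eta|t|}{3C}\|\xi_+\|_1. \tag{2.13}$$

Let $\Omega_{jk\sigma}$ be the event that $\xi\in\mathcal A$ and $\sum_mg_m^2\le4n_0$. On this event, both $g$ and $\tilde g$ are regular. Suppose that AM, given $g$, chooses $p_{jk}=t$ of sign $\sigma$. This does not increase $E$, so $\Psi(t,g)\le32C\Gamma|t|$. Given $\tilde g$, AM could choose the same $t$. By (2.12) and (2.13),

$$G(\tilde g)\ge|t|\Big(\frac{\sqrt{\nu/L}}{12C}-64C\Gamma\Big)\ge\frac{|t|}{24C}\sqrt{\frac\nu L},$$

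where the last inequality uses the assumption on $n_0$. Apply Lemma 2.2, conditionally on the entries outside $I$, and then remove all conditioning. Writing $G_k$ for the actual decrease at column $k$, we get

$$\mathbb E\big[\phi(\sigma p_{jk})1_{\Omega_{jk\sigma}}\big]\le24e^4C\sqrt{L/\nu}\;\mathbb E\,G_k. \tag{2.14}$$

*Step 4: summation.* Except with probability at most $6CDe^{-L}\le\delta$, all the events $\Omega_{jk\sigma}$ hold and all columns are regular. Sum (2.14) over $j$, $\sigma$ and $k\notin S$. By (2.10), $\sum_kG_k\le\Gamma$. Markov's inequality then bounds the columns outside $S$ by the first term of (2.9), except with further probability $\delta$. The columns in $S$ are bounded by (2.11).

If $C=2$, there is only one row, so $\Psi$ is the exact change and (2.12) is not needed. Step 3 then applies to every column, with the actual entries $x_{mk}$ of the active samples in $\Psi$. □

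The bound prevents the first pass from memorizing the active samples through their noise. Their loss is therefore still there to be removed when AM reaches a signal feature.

**Theorem 2.3.** *Let $S$ be the disjoint union of $S_1,\dots,S_J$. Let the signal of class $c\ge1$ be a single peak $ae_k$, with $k\in S_c$ and $\mu\le|a|\le2\mu$. The pair $(k,a)$ may have any class-dependent law, independent of the noise. Draw $M$ independent samples from each active class, so that $N=JM$. Let $\epsilon\in(0,1)$ and $0<\lambda\le1$. There is an absolute constant $K$ such that, if*

$$M\ge\frac{s}{\epsilon\delta},\qquad n_0\ge K\Big(\frac{C^2\Gamma NL}{\delta}\Big)^2,\qquad\mu\ge Ksn_0\Gamma,$$

*then the following holds with probability at least $1-4\delta$. After the first pass, the network (2.8) with its resting logit raised from $0$ to $1$ has test error at most $\epsilon$ on every class.*

*Proof:* Condition on the signals. With probability at least $1-3\delta$, the bound (2.9) holds, all noise columns are regular, and all noise entries of active samples are at most $\sqrt{2L}$ in absolute value. Put $\rho=10^{-4}/N$. For large $K$, (2.9) gives $\|P\|_1\le\rho/\sqrt{2L}$. During the pass, each entry of $P$ is zero or has its final value. So $\|Pg_m\|_1\le\rho$ at all times, for the noise vector $g_m$ of every active sample.

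Consider the update of $p_{ck}$ with $k\in S_c$. Let $N_k$ be the number of samples with their peak at $k$. Just before the update, each of them has $|u_c|\le\rho$. Its loss is therefore at least $\log C-\rho$. By (2.10), its loss is at most $\Gamma$, so

$$1+\sum_{j\ge1,\,j\ne c}e^{|u_j|}\le e^{\Gamma+\rho}.$$

Try the value $p_{ck}=\tau/\mu$, where $\tau=2(\Gamma+1+\log(1/\rho))=O(\Gamma)$. Each of these samples then has $|u_c|\ge\tau/2-\rho$, and so its loss is at most $e^{\Gamma+2\rho-\tau/2}\le\rho$. Every loss is $1$-Lipschitz in $u_c$. By regularity, the losses of all other samples rise by at most $3n_0\tau/\mu$ in total. The penalty rises by at most $n_0\tau/\mu$. The true update thus lowers $E$ by at least

$$N_k(\log C-2\rho)-4n_0\tau/\mu .$$

Summing over $k\in S$ gives $E_{\rm start}-E\ge\Gamma-3\cdot10^{-4}$ for large $K$.

By (2.10), the final loss of each active sample is at most $3\cdot10^{-4}$. Its correct logit therefore exceeds every other logit by at least $8$. Set $p_{0k}=0$. Since $|a|\le2\mu$, every $k\in S_c$ with $N_k>0$ satisfies

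$$\mu(|p_{ck}|-|p_{jk}|)\ge3\qquad(0\le j\le J,\ j\ne c). \tag{2.15}$$

By Markov's inequality, a fresh noise vector $g$ has $\|Pg\|_1<1$ except with probability at most $\|P\|_1\le\epsilon/2$. When this holds, a resting sample is classified correctly. By (2.15), so is an active sample whose peak location occurred in training.

Let $\theta_k$ be the probability of location $k$ within its class. The expected total probability of the unseen locations is $\sum_k\theta_k(1-\theta_k)^M\le s/(eM)$. That total is at most $\epsilon/2$ except with probability $\delta$. □

## 3 Comparison with Stationary Points and Gradient Descent

By (2.3), the first layer of a stationary point lies in the span of the inputs. Gradient descent and SGD keep the first layer in the span of the inputs and its own initial rows. This remains true with momentum, weight decay, any scalar step sizes and any stopping time. Both statements also hold for the standard unfactored network. One bound covers all these cases.

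**Proposition 3.1.** *Let the features outside $S$ be independent standard Gaussians, independent of $(x_S,y)$. Suppose $\mathbb E|x_S|^2\le A^2$ in each class, where $A^2\ge s$. Let $X$ have $n<D-s-1$ rows: the independent training inputs, and any independent $\mathcal N(0,I_D)$ vectors used for initialization. Consider any classifier, chosen using the training data, whose first layer has its rows in the row span of $X$. Its expected test accuracy, averaged over the $C$ classes, is at most*

$$\frac1C+\frac{A^2}2\sqrt{\frac n{D-s-n-1}}. \tag{3.1}$$

*Proof:* The classifier sees a test input $x$ only through $Xx$. Given the training data and $x_S$, this vector has law $\mathcal N(X_Sx_S,\Sigma)$, where $\Sigma=X_{S^c}X_{S^c}^{\top}$. If the law were $\mathcal N(0,\Sigma)$ in every class, the $C$ accuracies would sum to $1$. By Pinsker's inequality, the total variation distance between these two laws is at most $\frac12|\Sigma^{-1/2}X_Sx_S|$.

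The Wishart matrix $\Sigma$ is independent of $X_Sx_S$, and $\mathbb E\Sigma^{-1}=I/(D-s-n-1)$. Also $\mathbb E|X_Sx_S|^2\le nA^4$. Jensen's inequality gives (3.1). □

The bound holds even for the stationary point with the best test accuracy. Table 1 compares it with Corollary 2.1 and Theorem 2.3. In the second row, $M$, $n_0$ and $\mu$ take the smallest values that Theorem 2.3 allows, so $A^4=O(\log^8D)$.

**Table 1.** Sample sizes as $D\to\infty$, with $C,s,\epsilon,\delta$ and the width of the first layer fixed. Irrelevant features are independent standard Gaussians. SGD starts from a zero or Gaussian first layer.

| Problem | Enough for AM to reach error $\epsilon$ | Needed by any stationary point, or by SGD, to beat chance by $0.1$ |
|---|---|---|
| Two classes, bounded noise-free signal features | $O(\log D)$, at all limit points | $\Omega(D)$ |
| $C$ classes, Gaussian noise, peaks of height $\asymp\log^2D$ | $O(\log^2D)$, after the first pass | $\Omega(D/\log^8D)$ |

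The kink is essential to the first row. Replace the ReLU by any continuously differentiable activation, however close to it. Each partial derivative vanishes just after its own update, so the limit of any convergent AM run is stationary. Proposition 3.1 then applies to that limit, and $\Omega(D)$ samples are needed.

## 4 Concluding Remarks

For sparse signals observed against a resting class, exact cyclic minimization of a quadratically regularized ReLU network can select features with no device designed for that purpose. In our two examples it needs exponentially fewer samples than every stationary point of its own objective. Modifying the method to guarantee convergence to stationarity would remove this advantage from its limit points.

The results have limits. The signals are sparse in the input coordinates, and the first layer starts at zero or on the signal features. Proposition 2.1 guarantees feature selection but not small training loss. Methods with coordinatewise step sizes, such as Adam, are covered by the lower bound only when they reach a stationary point. We do not claim that this mechanism explains the particular accuracies reported in [12].

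With noise on the signal features, we have analyzed only the first pass, and the learning guarantee needs large peaks and a large resting class. Later passes reuse the noise columns, so the change of measure in Theorem 2.2 no longer applies. Whether a comparable $\ell_1$ bound holds for all passes remains open.
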